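# Safe Iterative Learning Control of Unknown Nonlinear Minimum-Phase Plants by Gated Reference Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reference adaptation keeps an Iterative Learning Control (ILC) system within its output constraints once a contracting learning matrix has been designed for the plant. This paper removes that design step and bounds the number of trials that the constraints cost. The plant is causal, square, nonlinear and time-varying. Only three global bounds are known: the classical condition on the direct gain, a gain bound for past inputs, and a memory length $\tau$. A P-type law is switched by a gate that travels along the trial, while the reference follows an admissible path whose length is at most $\ell$ times its clearance. Under small bounded disturbances, no trial violates the constraints. If the inverse plant has incremental peak gain $\Lambda$, which need not be known, a fixed relative accuracy is reached in $O(\tau\Lambda\ell\ln\Lambda)$ trials, regardless of the number $N$ of samples. If the inverse has gain $\Lambda$ only along the path, the minimax number of trials is of order $N+\tau\Lambda\ell$, up to a factor $\ln\Lambda$. The lower bound covers randomized schemes and assumes sufficiently large gain bounds, $\tau\ge5\log_2N$ and $N\ge2\log_2\Lambda$.

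## 1. Introduction

Iterative Learning Control (ILC) improves the feedforward input of a repeated task from one trial to the next; see Bristow et al. (2006) for a survey. Its original appeal is that it needs almost no model. The simplest laws converge on Lipschitz plants as soon as the direct gain is roughly known (Arimoto et al., 1984). Before converging, however, the error can grow exponentially in the number of samples (Longman, 2000).

Such transients are unacceptable when the output is constrained. Meindl et al. (2020) proposed reference-adapting ILC (RAILC), which scales the reference on every trial so that the next output is admissible. Meindl et al. (2024) extended it to multivariable systems. RAILC starts from a monotonically convergent design, and hence from substantial plant knowledge. In the simulations of the first paper, the adaptation did not slow learning down. This leaves two questions. Can constraints be guaranteed with as little knowledge as the classical laws need? How many trials do they cost?

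Other work on output-constrained ILC falls mainly into two classes. The first uses constrained optimization with a model and an uncertainty set. Its convergence requires one model to fit the whole set (Liao-McPherson et al., 2022). The second adds barrier feedback within the trial (Sebastian et al., 2018; Li et al., 2026). Data-driven ILC avoids a prior model by learning a linear one from the trials (Janssens et al., 2013; Meindl et al., 2025). Safe exploration of nonlinear systems relies on a statistical model of the unknown function (Prajapat et al., 2024).

The approach in this paper is purely feedforward and identifies nothing. The classical P-type update is applied only inside stripes that travel along the trial, and the reference is adapted slowly. Each stripe carries an almost exact inverse of the plant from sample to sample. Stability of the inverse then takes the place of a contracting learning matrix.

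The table gives the resulting numbers of trials for a fixed relative accuracy and small disturbances. Here $W=\min\{N,\tau\ln\Lambda\}$, and the lower bounds hold in the parameter range of Proposition 6.

| Inverse has gain $\Lambda$ | Proposed scheme | Any safe scheme, worst case |
|---|---|---|
| incrementally | $O(W\Lambda\ell)$ | $\Omega(\Lambda\ell)$; also $\tau^{1/140}$ for nonzero disturbances and large $\tau$ |
| along the reference path | $O(W\Lambda\ell+N\ln\Lambda)$ | $\Omega(\tau\Lambda\ell)$; also $\Omega(N)$ if $\tau\ge5\log_2N$ |

Several ingredients have precedents. Time-varying gains (Moore et al., 2005) and cyclically shifted update instants (Zhang et al., 2009) have been used to improve transients on linear plants. The stripes resemble wavefront scheduling (Lamport, 1974). Appendix A uses the conjugation argument of Combes and Thomas (1973). The lower bounds reveal a hidden chain link by link, as in Nemirovski and Yudin (1983).

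Section 2 fixes notation, and Section 3 recalls P-type ILC and its limits. Section 4 states the problem. Section 5 presents and analyses the scheme, Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Notation

A trajectory $\mathbf v$ consists of samples $v(n)\in\mathbb R^q$, $n=0,\dots,N-1$. Let $|\cdot|$ be a norm on $\mathbb R^q$, and let $\|\mathbf v\|=\max_n|v(n)|$ be the peak norm. Matrices carry the induced norm. The subscript $j$ denotes the trial. We write $x_+=\max\{x,0\}$. An empty maximum is $0$ and an empty minimum is $+\infty$. Constants in $O(\cdot)$ depend only on the numbers $\rho$ and $\mu$ introduced next.

## 3. P-Type ILC in a Nutshell

Consider the lifted system

$$\mathbf y_j=\mathbf F(\mathbf u_j)+\mathbf d_j,\qquad\|\mathbf d_j\|\le\sigma. \tag{1}$$

The output is shifted by the relative degree. The initial state and all repeating disturbances are part of the unknown map $\mathbf F$. The disturbance $\mathbf d_j$ is arbitrary and may depend on the inputs.

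**Assumption 1.** Numbers $\rho\in[0,1)$, $\mu\ge1$ and $\tau\in[1,N]$ are known such that, for all $\mathbf u$, $\mathbf v$ and $n$,

$$|F(\mathbf u+\mathbf v)(n)-F(\mathbf u)(n)-v(n)|\le\rho|v(n)|+\mu\max_{1\le k\le n}e^{-(k-1)/\tau}|v(n-k)|. \tag{2}$$

The first term is the classical condition on the direct gain, with the learning gain absorbed into the input. For a scalar plant it only requires the sign of the direct gain and positive lower and upper bounds on its size.

The second term expresses fading memory (Boyd and Chua, 1985). It holds for globally Lipschitz state-space systems whose state map contracts at a rate below $e^{-1/\tau}$. For $\tau=N$ it only asks for a bounded incremental peak gain. The number $\mu$ need not be small.

Throughout, let

$$\theta=\frac{1+\rho}2,\qquad h=\frac{1-\rho}4,\qquad\Gamma=\frac{2\mu}{1-\rho}.$$

For fixed past inputs, $u(n)\mapsto F(\mathbf u)(n)$ is the identity plus a contraction. Hence $\mathbf F$ is a bijection, and any input can be changed after sample $n$ so that the later outputs take prescribed values. Induction over $n$ in (2) gives

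$$\|\mathbf u-\mathbf u'\|\le\Gamma^N\|\mathbf F(\mathbf u)-\mathbf F(\mathbf u')\|. \tag{3}$$

For a reference $\mathbf r$, the P-type law is $\mathbf u_{j+1}=\mathbf u_j+\mathbf e_j$ with $\mathbf e_j=\mathbf r-\mathbf y_j$. The following estimate is classical.

**Proposition 1.** If $\sigma=0$, the P-type law gives $|e_j(n)|\le\theta^j\Gamma^n\|\mathbf e_0\|$.

*Proof.* By (2), $|e_{j+1}(n)|\le\rho|e_j(n)|+\mu\max_{k<n}|e_j(k)|$. Since $\rho+\mu/\Gamma=\theta$, the claim follows by induction. ∎

Without constraints and disturbances, accuracy $\varepsilon$ therefore takes $O(N+\ln(\|\mathbf e_0\|/\varepsilon))$ trials. The usual remedy for the factor $\Gamma^n$ is a learning matrix $\mathbf L$ with $\|\mathbf I-\mathbf P\mathbf L\|\le\gamma<1$, where $\mathbf P$ is the plant matrix. This is the monotonic convergence condition of RAILC without a Q-filter. It implies

$$\|\mathbf P^{-1}\|\le\|\mathbf L\|/(1-\gamma). \tag{4}$$

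A bounded inverse is thus necessary for such a design. It is not sufficient when the plant is uncertain.

**Proposition 2.** Let $\mathbf P_\pm$ be the lifted forms of $(1\pm0.8z^{-1})^3$. Both satisfy Assumption 1 with $\rho=0$, $\mu=12$, $\tau=1$, and $\|\mathbf P_\pm^{-1}\|\le125$. If a matrix $\mathbf L$ satisfies $\|\mathbf I-\mathbf P_\pm\mathbf L\|\le\gamma<1$ for both signs, then

$$1-\gamma\le250\cdot1.92^{-\lfloor(N-1)/2\rfloor}.$$

*Proof.* The first claims follow from $2.4+1.92e+0.512e^2<12$ and $(1-0.8)^{-3}=125$. Moreover, $\|\mathbf L\|\le125(1+\gamma)\le250$. By convexity, (4) holds for the mean of $\mathbf P_+$ and $\mathbf P_-$, which is the lifted form of $1+1.92z^{-2}$. Its inverse has an entry of modulus $1.92^{\lfloor(N-1)/2\rfloor}$. ∎

## 4. Problem Formulation

On every trial the output must satisfy

$$y_j(n)\in Y_n,\qquad n=0,\dots,N-1. \tag{5}$$

The sets $Y_n\subseteq\mathbb R^q$ are known and need not be convex. An initial trial $(\mathbf u_0,\mathbf y_0)$ is given.

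**Assumption 2.** A path $\mathbf c(a)$, $a\in[0,1]$, from $\mathbf c(0)=\mathbf y_0$ to $\mathbf c(1)=\mathbf r$ is known, together with $\delta>0$ and $\ell\ge1$, such that

- $\|\mathbf c(a)-\mathbf c(a')\|\le\ell\delta|a-a'|$;
- $Y_n$ contains the closed ball of radius $\delta$ around $c(a)(n)$, for all $a$ and $n$.

For the constraint $\|\mathbf y_j\|\le y_{\max}$, the straight path qualifies whenever $\|\mathbf y_0\|,\|\mathbf r\|\le y_{\max}-\delta$.

**Definition 1.** Let $\Lambda\ge2$. The plant is *incrementally minimum phase* with gain $\Lambda$ if

$$\|\mathbf u-\mathbf u'\|\le\Lambda\|\mathbf F(\mathbf u)-\mathbf F(\mathbf u')\| \tag{6}$$

for all $\mathbf u,\mathbf u'$. It is *minimum phase along the path* with gain $\Lambda$ if (6) holds whenever $\mathbf F(\mathbf u')$ lies on the path.

Both are finite-horizon versions of output-input stability (Liberzon et al., 2002).

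Given $\varepsilon\in(0,\delta]$, the task is to reach a trial with $\|\mathbf r-\mathbf y_j\|\le\varepsilon$. A scheme may choose each input from all earlier data, possibly at random. It is *safe* for a class of plants if (5) holds with probability one for every plant in the class and every admissible disturbance.

## 5. Gated Reference-Adapting ILC

The scheme runs in passes, each with a guess $\hat\Lambda$ of the inverse gain. Let $C$ and $H$ be the smallest positive integers with

$$3\mu\theta^C\le h,\qquad\theta^H\le\frac1{24\hat\Lambda}, \tag{7}$$

and set

$$m=\min\Big\{N,\Big\lceil2\tau\ln\frac{9\mu}{h\theta^H}\Big\rceil\Big\},\qquad p=H+Cm,\qquad S=280\mu^2\hat\Lambda\ell. \tag{8}$$

For trial $j$ of the pass and sample $n$, write

$$j=pi+Cn+t,\qquad i\in\mathbb Z,\quad0\le t<p. \tag{9}$$

We call $i$ the *wave* and $t$ the *phase*. The update law is

$$u_{j+1}(n)=\begin{cases}u_j(n)+r_j(n)-y_j(n),&t<H,\\u_j(n),&t\ge H.\end{cases} \tag{10}$$

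Each sample thus learns for $H$ trials and then rests, and its successor does the same $C$ trials later. The adapted reference is

$$r_j(n)=r^i(n):=c\big(\min\{1,\nu_+/S\}\big)(n). \tag{11}$$

Here $\nu=i+Cn/p$ in the *synchronous mode* and $\nu=i$ in the *delayed mode*. In the synchronous mode, all samples move along the path at nearly the same time. In the delayed mode, each wave carries a single point of the path.

The pass length is $J=\lceil p(S+2+4\mu\hat\Lambda\ln(\delta/\varepsilon))\rceil$ in the synchronous mode, and $CN$ more in the delayed mode.

**Algorithm 1.** For $\hat\Lambda=2,4,8,\dots$, start a pass from the stored trial $(\mathbf u_0,\mathbf y_0)$. For $j=0,1,\dots$:

1. If $\|\mathbf r-\mathbf y_j\|\le\varepsilon$, stop.
2. If $\|\mathbf r_j-\mathbf y_j\|>\delta/(5\mu)$ or $j=J$, go to the next pass.
3. Otherwise, apply the input (10).

The update needs a fixed number of operations per sample, and there is no optimization problem that could become infeasible. We first show that the constraints hold whether or not the plant is minimum phase.

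**Proposition 3.** Under Assumptions 1 and 2 with $\sigma\le\delta/10$, every trial of Algorithm 1 satisfies (5).

*Proof.* A new trial is run only if $\|\mathbf r_j-\mathbf y_j\|\le E:=\delta/(5\mu)$. Then $\|\mathbf u_{j+1}-\mathbf u_j\|\le E$, and (2) gives

$$\|\mathbf y_{j+1}-\mathbf r_j\|\le(2+\mu)E+2\sigma+E\le\delta.$$

Each $r_j(n)$ is of the form $c(a)(n)$, so Assumption 2 gives (5). ∎

Next we show that the output follows the adapted reference at every sample, including the resting ones. Define

$$D^i(n)=\frac1{70\mu^2}\max\Big\{\varepsilon,\ \delta\exp\Big(-\frac{(\nu-S-1)_+}{4\mu\hat\Lambda}\Big)\Big\}.$$

**Proposition 4.** Let Assumptions 1 and 2 hold, and let $\sigma\le h\theta^H\varepsilon/(70\mu^2)$. Suppose the plant is minimum phase with gain $\hat\Lambda$: incrementally in the synchronous mode, or along the path in the delayed mode. If (10) is run without the tests of Algorithm 1, then

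$$|r_j(n)-y_j(n)|\le14\mu D^i(n)\qquad\text{for all }j\text{ and }n. \tag{12}$$

*Proof.* For $j<0$ put $\mathbf u_j=\mathbf u_0$ and $\mathbf d_j=\mathbf d_0$. Since $\mathbf r_j=\mathbf y_0$ for $j\le0$, (10) then holds for all integers $j$. Define the input left behind by wave $i$ as

$$w^i(n)=u_{pi+Cn+H}(n).$$

The trajectory $\mathbf w^i$ is assembled from different trials and need never be applied. We show that it nearly solves $\mathbf F(\mathbf w^i)=\mathbf r^i$.

*Step 1: the schedule.* The reference changes between waves $i-1$ and $i$ only if $\nu<S+1$, and then by at most $\ell\delta/S$. Hence

$$|r^i(n)-r^{i-1}(n)|\le\frac{D^i(n)}{4\hat\Lambda},\qquad D^i(n)\le D^{i-1}(n)\le2D^i(n). \tag{13}$$

Since $C/p\le1/m\le1/\tau$, we also have

$$|\ln D^i(n)-\ln D^i(n-1)|\le\frac1{4\mu\tau\hat\Lambda}\le\frac1{4\tau}. \tag{14}$$

*Step 2: consecutive waves are close.* Call $\mathbf w$ *$i$-accurate up to $n$* if

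$$|F(\mathbf w)(k)-r^i(k)|\le\frac{D^i(k)}{12\hat\Lambda}\qquad\text{for all }k\le n.$$

We claim that if $\mathbf w$ is $i$-accurate and $\mathbf w'$ is $(i-1)$-accurate up to $n$, then

$$|w(n)-w'(n)|\le D^i(n). \tag{15}$$

Change both inputs after sample $n$ so that their later outputs equal those of $\mathbf r^i$. By (13), their outputs then differ from $r^i(k)$ by at most $D^i(k)/(12\hat\Lambda)$ and $5D^i(k)/(12\hat\Lambda)$, respectively, for all $k$.

In the delayed mode, $\mathbf r^i$ lies on the path and $D^i(k)$ does not depend on $k$. Comparing both inputs with $\mathbf F^{-1}(\mathbf r^i)$ by (6) gives (15). In the synchronous mode, the two outputs differ by at most $D^i(k)/(2\hat\Lambda)$. By (14), Lemma 1 (Appendix A) applies with the weights $D^i(k)$ and gives (15).

*Step 3: induction over the samples.* We prove by induction on $n$ that, for all $i$, the input $\mathbf w^i$ is $i$-accurate up to $n$ and

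$$|u_{pi+Cn+t}(n)-w^i(n)|\le2\theta^tD^i(n),\qquad0\le t<p. \tag{16}$$

Assume this for all earlier samples. Fix $i$, and write $D=D^i(n)$ and $j=pi+Cn+t$. The earlier samples enter through

$$X_t=\mu\max_{1\le k\le n}e^{-(k-1)/\tau}|u_j(n-k)-w^i(n-k)|.$$

By (14), $e^{-(k-1)/\tau}D^i(n-k)\le e^{(1-3k/4)/\tau}D$. There are two cases.

If $t+Ck<p$, sample $n-k$ is in wave $i$ with phase $t+Ck$. By (16) and (7), its term in $X_t$ is at most $2e^{1/4}\mu\theta^{t+C}D\le h\theta^tD$.

If $t+Ck\ge p$, sample $n-k$ is in a wave $i'$ with $0<i'-i\le1+k/m$. By (16) for wave $i'$, (15) for the waves in between, and (13), its term is at most

$$\mu(3+k/m)e^{(1-3k/4)/\tau}D.$$

If $m=N$, this is at most $9\mu D$. If $m<N$, then $m\ge2\tau$, so $(3+k/m)e^{-k/(4\tau)}\le3$ and the term is at most $9\mu e^{-k/(2\tau)}D$. For $t<H$, the second case requires $k>m$. This is impossible if $m=N$, and otherwise (8) bounds the term by $h\theta^HD$.

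Together, the two cases give

$$X_t\le9\mu D\quad(0\le t<p),\qquad X_t\le h\theta^tD\quad(0\le t<H). \tag{17}$$

*Step 4: induction over the waves at sample $n$.* If $pi+Cn+H\le0$, then $\mathbf w^i$ and $\mathbf r^i$ agree with $\mathbf u_0$ and $\mathbf y_0$ up to $n$. Both claims then hold by the bound on $\sigma$.

Now assume them for wave $i-1$. Let $f(\xi)$ be the value of $\mathbf F$ at sample $n$ for the input $(w^i(0),\dots,w^i(n-1),\xi)$, and let $x$ solve $f(x)=r^i(n)$. Put $z_t=|u_{pi+Cn+t}(n)-x|$. At phase $0$ the input equals $w^{i-1}(n)$, so (15) gives $z_0\le D$.

The map $\xi\mapsto\xi-f(\xi)$ is $\rho$-Lipschitz, and $|y_j(n)-f(u_j(n))|\le X_t+\sigma$. For $t<H$, (10) and (17) therefore yield

$$z_{t+1}\le\rho z_t+X_t+\sigma\le\rho z_t+2h\theta^tD.$$

Since $\rho+2h=\theta$, we obtain $z_t\le\theta^tD$ for $t\le H$. Thus

$$|f(w^i(n))-r^i(n)|\le2\theta^HD\le D/(12\hat\Lambda),$$

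so $\mathbf w^i$ is $i$-accurate up to $n$. The left side of (16) is at most $z_t+z_H$ for $t<H$ and is zero afterwards. This completes both inductions.

Finally, (2), (16) and (17) give $|F(\mathbf u_j)(n)-F(\mathbf w^i)(n)|\le4D+9\mu D$. The error of $\mathbf w^i$ and the disturbance together add less than $D$, which proves (12). ∎

We can now state the main upper bound.

**Proposition 5.** Let Assumptions 1 and 2 hold, and let $\sigma\le(1-\rho)\varepsilon/(3\cdot10^4\mu^2\Lambda)$. Put

$$W=\min\{N,\tau\ln\Lambda\},\qquad B=\Lambda\big(\ell+\ln(\delta/\varepsilon)\big).$$

Algorithm 1 never violates (5), and it stops after

**(a)** $O(WB)$ trials in the synchronous mode, if the plant is incrementally minimum phase with gain $\Lambda$;

**(b)** $O(WB+N\ln\Lambda)$ trials in the delayed mode, if the plant is minimum phase along the path with gain $\Lambda$.

*Proof.* Proposition 3 gives (5). By (3) we may assume $\Lambda\le\Gamma^N$, so that $\ln\Lambda=O(N)$.

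Consider the first pass with $\hat\Lambda\ge\Lambda$. It has $\hat\Lambda\le2\Lambda$. Since $\theta\ge1/2$ and $H$ is minimal, $\theta^H\ge1/(96\Lambda)$. Hence Proposition 4 applies. It gives $\|\mathbf r_j-\mathbf y_j\|\le\delta/(5\mu)$, so the pass is not abandoned before trial $J$.

On trial $J$, every sample has $\nu\ge S+1+4\mu\hat\Lambda\ln(\delta/\varepsilon)$. Therefore $\mathbf r_J=\mathbf r$, and (12) gives $\|\mathbf r-\mathbf y_J\|\le\varepsilon$.

All passes up to this one have $p=O(W)$. Their guesses sum to at most $4\Lambda$, and there are $O(\ln\Lambda)$ of them. Summing their lengths proves both bounds. ∎

The scheme thus has the following properties.

- It uses no model, no identification and no bound on the inverse.
- For $\sigma\le\delta/10$, it respects the constraints on every plant that satisfies Assumption 1.
- On incrementally minimum-phase plants, the number of trials is bounded independently of $N$. This includes both plants of Proposition 2.
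- The two modes can be run on alternate trials. This attains both bounds of Proposition 5 at twice the cost.

## 6. Lower Bounds

The next result applies to all schemes, including those that identify the plant or use unlimited computation.

**Proposition 6.** Let $q=1$, $\mu\ge33$, $\Lambda\ge128$, $N\ge2\log_2\Lambda$ and $\varepsilon\le\delta/25$. Consider the plants that satisfy Assumption 1 and are minimum phase with gain $\Lambda$ in the sense indicated below. In each case there is a task satisfying Assumption 2 for which every scheme that is safe for this class needs, on some plant of the class, at least the following expected number of trials:

**(a)** $\Lambda\ell/32$, incrementally;

**(b)** $\tau\Lambda\ell/1280$, along the path;

**(c)** $N/40$, along the path, if $\tau\ge5\log_2N$;

**(d)** $\tau^{1/140}$, incrementally, if $\sigma>0$ and $\tau$ exceeds a threshold depending only on $\sigma/\delta$.

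*Proof.* By scaling, let $\delta=1$. All tasks have $\mathbf u_0=\mathbf y_0=\mathbf 0$ and $\mathbf c(a)=a\mathbf r$. Samples not mentioned have $y(n)=u(n)$. Parts (a)–(c) use zero disturbance. Part (d) is proved in Appendix B.

*Part (a).* Take $\mathbf r=(\ell,0,\dots,0)$, $Y_0=[-\ell-1,\ell+1]$, and $Y_n=[-2,2]$ otherwise. For $\ell=1$ this is a uniform output bound. Let $g=\lfloor\log_2\Lambda\rfloor-1$, so that $\Lambda/4<2^g\le\Lambda/2$. The base plant is

$$y(0)=u(0),\qquad y(n)=u(n)-2u(n-1)\quad(0<n<g).$$

Write $x=u(g-1)$. For rational $b\ge0$, consider also the two variants with

$$y(g)=u(g)\pm(x-b)_+. \tag{18}$$

All these plants satisfy (2), and they satisfy (6) with gain $2^g$.

There are countably many variants, so a safe scheme is almost surely safe on all of them at once. Suppose that, on the base plant, a trial exceeds the largest earlier value of $x$ by more than $2$. Choose a rational $b$ above that value with $x-b>2$. Both variants reproduce all earlier data, and one of them violates (5). Hence the running maximum of $x$ grows by at most $2$ per trial.

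A successful trial has

$$x=\sum_{n<g}2^{g-1-n}y(n)\ge2^{g-1}\ell-2^g\varepsilon\ge X:=2^{g-2}\ell.$$

This takes at least $X/2\ge\Lambda\ell/32$ trials.

*Hidden signs.* Parts (b) and (c) use independent uniform signs $s_1,\dots,s_K$, against which a trial proposes numbers $v_1,\dots,v_K$. Let each trial *expose* the signs not yet exposed, in increasing order, up to and including the first of them with $s_kv_k\le0$.

As long as the outputs depend only on exposed signs, the other signs remain independent and uniform. Each trial then exposes at most two new signs in conditional expectation. A trial with $s_kv_k>0$ for all $k$ leaves no sign unexposed.

*Part (b).* Keep the task and the plants of (a). Let $K=\min\{\lfloor\tau\rfloor,N-g-1\}\ge\tau/2$ and $v_k=u(g+k)$. Divide the $x$-axis into cells $[10z,10z+10)$, $z\in\mathbb Z$, and let $t(x)$ be the distance from $x$ to $10\mathbb Z$.

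Give each of the cells $z=0,\dots,Q-1$, where $Q=\lfloor X/10\rfloor$, its own string of $K$ random signs. Use positive signs in the other cells. With $s_k$ taken from the cell of $x$, set

$$y(g+k)=v_k-s_kG_k,\qquad G_k=\Big(\min\big\{t(x),\,2\min_{l<k}s_lv_l\big\}\Big)_+. \tag{19}$$

Within a cell, $s_kG_k$ is $2$-Lipschitz in the peak norm. Between different cells it changes by at most $t(x)+t(x')\le|x-x'|$. All lags are at most $\tau+1$, so (2) holds.

Suppose the outputs (19) are at most $\eta$ in modulus. If $t(x)\ge2\eta$, induction on $k$ gives

$$G_k=t(x),\qquad s_kv_k\ge t(x)/2. \tag{20}$$

If $t(x)<2\eta$, then $|G_k-t(x)|<2\eta$. In both cases $|v_k-s_kt(x)|\le3\eta$. The map $x\mapsto s_kt(x)$ is $1$-Lipschitz, and the inverse gain to $x$ is $2^g-1$. So these plants and their variants (18) are minimum phase along the path with gain $2^g+2\le\Lambda$.

By the argument of (a), a successful run contains a trial with $x\in[10z+4,10z+6]$ for each $z<Q$. This trial has $t(x)\ge4$ and satisfies (5). By (20) with $\eta=2$, it matches all $K$ signs of its cell.

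Each trial involves only one cell, and its output depends only on exposed signs, because $G_k=0$ after a mismatch. The expected number of trials is therefore at least $QK/2$. Since $X\ge16$, we have $Q\ge X/20\ge\Lambda\ell/320$, which proves (b).

*Part (c).* Let $K=\lfloor N/2\rfloor$, $M=\lfloor\tau/2\rfloor$, $t_k=u(2k-2)$ and $v_k=u(2k-1)$. Set

$$y(2k-2)=t_k,\qquad y(2k-1)=v_k-s_kG_k,\qquad G_k=\Big(\min\big\{t_k,\,2\min_{\max\{1,k-M\}\le l<k}s_lv_l\big\}\Big)_+.$$

All lags are at most $\tau$, so (2) holds. Let $\mathbf r$ equal $1$ at the samples $2k-2$ and $0$ elsewhere. No constraints are needed.

Suppose $\|\mathbf y-a\mathbf r\|\le\eta$. If $a\ge3\eta$, induction gives $|G_k-a|\le\eta$ and $s_kv_k\ge a-2\eta$. If $a<3\eta$, then $0\le G_k\le a+\eta$ gives $|G_k-a|\le3\eta$. Thus the plant is minimum phase along the path with gain $4$, and a successful trial matches all signs.

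Compare the true run with an idealized one in which $G_k$ is replaced by $0$ at all unexposed positions. The two agree until a trial matches $M$ consecutive signs that it leaves unexposed. Within $K$ trials this has probability at most $K^22^{-M}\le1/4$.

By Markov's inequality, the idealized run exposes all signs within $\lfloor K/4\rfloor$ trials with probability at most $1/2$. So the true run needs more than $K/4$ trials with probability at least $1/4$. Its expected length is at least $K/16\ge N/40$. ∎

Fix $\rho$, $\mu$ and $\delta/\varepsilon$, and let the hypotheses of Propositions 5 and 6 hold with $\tau\ge5\log_2N$. For plants that are minimum phase along the path, the minimax number of trials is then

$$N+\tau\Lambda\ell$$

up to a factor $O(\ln\Lambda)$. For $\tau=N$ it is $\Theta(N\Lambda\ell)$, with no logarithmic gap.

For $\sigma=0$, Proposition 1 shows that $O(N+\ln\ell)$ trials suffice without constraints. The product $\tau\Lambda\ell$ is therefore the worst-case cost of the constraints.

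## 7. Conclusion

A gated P-type law with an adapted reference learns unknown nonlinear minimum-phase plants without violating output constraints. It needs only the three bounds of Assumption 1, an admissible reference path and small disturbances. Under incremental stability of the inverse, the number of trials does not grow with the horizon. Under stability along the path, it is minimax optimal up to a factor $\ln\Lambda$ in the stated parameter range. Constraints can therefore slow learning down, by the product of memory, inverse gain and relative path length.

Three gaps remain: the factor $\ln\Lambda$, the optimal dependence on $\varepsilon$, and the exponent of $\tau$ for incrementally minimum-phase plants. The constants are conservative, Q-filters are not covered, and the scheme has not been tested experimentally.

## Appendix A. Lemma 1

**Lemma 1.** Let $\mathbf F$ satisfy Assumption 1 and be incrementally minimum phase with gain $\Lambda$. Let the weights $\omega(n)>0$ satisfy

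$$|\ln\omega(n)-\ln\omega(n-1)|\le\alpha:=\frac1{4\mu\tau\Lambda}.$$

Then $\mathbf F^{-1}$ is $2\Lambda$-Lipschitz in the norm $\max_n|v(n)|/\omega(n)$.

*Proof.* By Rademacher's theorem, $\mathbf F^{-1}$ is differentiable almost everywhere. At such a point its derivative is invertible, because $\mathbf F$ is Lipschitz. The inverse $\mathbf J$ of this derivative is the derivative of $\mathbf F$ at the corresponding input, so it inherits (2) and (6).

Let $\boldsymbol\Omega=\operatorname{diag}(\omega)$. Sample $n$ of $(\boldsymbol\Omega^{-1}\mathbf J\boldsymbol\Omega-\mathbf J)\mathbf v$ equals sample $n$ of $\mathbf J\tilde{\mathbf v}$, where

$$\tilde v(l)=\big(\omega(l)/\omega(n)-1\big)v(l).$$

Here $\tilde v(n)=0$ and $|\tilde v(n-k)|\le\alpha ke^{\alpha k}\|\mathbf v\|$. Since $\alpha\le1/(2\tau)$, (2) gives

$$\|\boldsymbol\Omega^{-1}\mathbf J\boldsymbol\Omega-\mathbf J\|\le\mu\alpha e^{1/\tau}\max_{k\ge1}ke^{-k/(2\tau)}\le2\mu\tau\alpha=\frac1{2\Lambda}.$$

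Hence $\|\boldsymbol\Omega^{-1}\mathbf J^{-1}\boldsymbol\Omega\|\le2\Lambda$. An almost-everywhere bound on the derivative of a Lipschitz map on $\mathbb R^{qN}$ also bounds its Lipschitz constant. ∎

## Appendix B. Proof of Proposition 6(d)

We build a linear time-varying plant with a bounded inverse that acts on slowly varying signals as a long cyclic shift. The coordinates of the shift are then hidden.

*Step 1: a sequence of matrices.* Let $\mathbf e_i$ denote the unit vectors. A *cycle* on the index interval $[a,b]$ maps $\mathbf e_i$ to $\pm\mathbf e_{i+1}$ for $a\le i<b$, and $\mathbf e_b$ to $\pm\mathbf e_a$. The identity consists of cycles on single indices.

Consider cycles on $[a,b]$ and $[b+1,c]$. Rows $a$ and $b+1$ are $\phi=\pm\mathbf e_b^T$ and $\psi=\pm\mathbf e_c^T$. The three row additions

$$(\phi,\psi)\to(\phi-\psi,\psi)\to(\phi-\psi,\phi)\to(-\psi,\phi)$$

merge them into one cycle on $[a,c]$. This is the standard factorization of a rotation into shears. Each of the two rows changes by a total of $2$ in the $1$-norm. Inverting the $2\times2$ blocks shows that the inverse changes only in rows $b$ and $c$, also by a total of $2$ each. No entry appears below the first subdiagonal.

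A cycle of level $0$ is a single index. A cycle of level $g$ is formed by three merges from four adjacent cycles: a single index, two cycles of level $g-1$, and another single index. Its length is $T=3\cdot2^g-2$.

Performing the merges of each level in parallel gives $T\times T$ matrices $\mathbf P_0=\mathbf I,\dots,\mathbf P_{9g}$ with

$$\mathbf P_k=(\mathbf I+\mathbf E_k)\mathbf P_{k-1},\qquad\mathbf E_k^2=\mathbf 0,\qquad\mathbf P_{9g}^{-1}\mathbf e_1=\pm\mathbf e_T.$$

Put $\mathbf A_0=\mathbf B_0=\mathbf I$, and for $k\ge1$ put $\mathbf A_k=\mathbf P_k-\mathbf P_{k-1}$ and $\mathbf B_k=\mathbf P_k^{-1}-\mathbf P_{k-1}^{-1}$. Then $\mathbf B_k\mathbf A_k=\mathbf 0$ for $k\ge1$.

An index is an end of a merging cycle on at most two levels, because it is interior afterwards. It thus takes part in at most six merges. With entrywise absolute values, $\sum_k|\mathbf A_k|$ and $\sum_k|\mathbf B_k|$ therefore have row sums at most $13$.

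*Step 2: a causal operator.* Let $R=34000$, and consider signals over $R^{9g}+1$ time steps. Let $\mathbf Z_0=\mathbf I$. For $k\ge1$, let $\mathbf Z_k$ average the preceding $R^k$ values, with zeros before the start. These filters commute, and $\|\mathbf Z_k\mathbf Z_l-\mathbf Z_l\|\le2/R$ for $k<l$. Define

$$\mathbf P=\sum_k\mathbf A_k\otimes\mathbf Z_k,\qquad\mathbf G=\sum_k\mathbf B_k\otimes\mathbf Z_k.$$

If each $\mathbf Z_k\mathbf Z_l$ in $\mathbf G\mathbf P$ is replaced by $\mathbf Z_{\max\{k,l\}}$, the sum telescopes to $\mathbf I$. The terms with $k=l\ge1$ vanish. Hence

$$\|\mathbf G\mathbf P-\mathbf I\|\le13^2\cdot2/R\le0.01,\qquad\|\mathbf P^{-1}\|\le14,\qquad\|\mathbf P-\mathbf I\|\le12.$$

At the last time step, $\mathbf G$ maps the constant signal $\mathbf e_1$ to $\pm\mathbf e_T$. Thus $\|\mathbf P\boldsymbol\xi-\mathbf e_1\|\le0.05$ implies, at that step,

$$|\xi_T|\ge1-13\cdot0.05-0.01\cdot14\cdot1.05>0.2. \tag{21}$$

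*Step 3: hiding the coordinates.* Represent each time step by $T$ groups of $\beta$ consecutive samples. Let $\mathbf s_1=(1,\dots,1)$, and let $\mathbf s_2,\dots,\mathbf s_T\in\{\pm1\}^\beta$ be independent and uniform. At each time step, let $\xi_i$ be the inner product of $\mathbf s_i/\beta$ with the input on group $i$. On that group, define the output as the input plus $\mathbf s_i\,((\mathbf P-\mathbf I)\boldsymbol\xi)_i$.

The operator $\mathbf P-\mathbf I$ is strictly causal. If the construction uses at most $\tau$ samples, (2) therefore holds with $\mu\ge12e$. The same inner products applied to the output give $\mathbf P\boldsymbol\xi$, so the inverse gain is at most $2+14=16$.

Let $\mathbf r$ equal $1$ on the groups with $i=1$ and $0$ elsewhere, and let $Y_n=[-2,2]$. We may assume $\sigma\le0.01$. A safe trial then has $\|\mathbf u_j\|\le33$, and a successful trial satisfies (21).

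Consider an idealized run in which trial $j$ is answered with $\xi_i$ replaced by $0$ for all $i>j$. No $\mathbf A_k$ has entries below the first subdiagonal, so this answer involves only $\mathbf s_1,\dots,\mathbf s_{j+1}$. Hence $\mathbf u_j$ is independent of $\mathbf s_i$ for all $i>j$.

Choose $\beta$ as a sufficiently large constant multiple of $g/\sigma^2$. By Hoeffding's inequality and a union bound, the following event has probability at least $1/2$: every trial $j<T$ with $\|\mathbf u_j\|\le33$ has $|\xi_i|\le\sigma/12$ for all $i>j$ and at all time steps.

Let $\mathbf d_j$ be the idealized answer minus $\mathbf F(\mathbf u_j)$ whenever this has norm at most $\sigma$, and zero otherwise. On the above event, safety and induction on $j$ show that the true and idealized runs agree for $j<T$. By (21), none of these trials succeeds. The expected number of trials is thus at least $T/2\ge2^g$.

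The construction uses $(R^{9g}+1)T\beta\le e^{95g}$ samples once $g$ is large. Taking $g=\lfloor(\ln\tau)/95\rfloor$ gives $2^g\ge\tau^{1/140}$ for large $\tau$. ∎
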